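# Closed-Loop Decay Sets the Limit of Symmetric Stair Preconditioning for Trajectory Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel trajectory optimizers often solve strictly convex linear-quadratic subproblems by running preconditioned conjugate gradients (PCG) on a block tridiagonal Schur complement. Bu and Plancher designed the symmetric stair preconditioner for this task. We determine how far the method can be improved when the cost may be *shifted* by a telescoping quadratic term. A shift changes the Schur complement, but not its sparsity or the optimal trajectory.

Consider a uniformly bounded family of problems whose optimal closed loops decay at rate $q$. Over all block tridiagonal approximate inverses, and all shifts that keep the cost Hessian uniformly conditioned, the infimum of the worst-case condition number is exactly $\big((1+q^2)/(1-q^2)\big)^2$. The symmetric stair approaches this value with shifts computed from a bounded window of time steps.

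We also prove a bound for each single problem, in exact arithmetic and not counting setup. If some solver that moves information at most $L$ time steps has worst-case error $\varepsilon\le 1/10$ in the dynamic programming norm, then $4L+3$ stair iterations on a suitable shift reach the same error. Banded preconditioning alone cannot give these gains. For a chain of $n$ integrators with time step $h$, small derivative weights and a long horizon, every preconditioner of fixed bandwidth leaves a condition number of order at least $h^{-2n}$, while the shifted stair achieves order $h^{-2}$.

## I. Introduction

Direct methods for trajectory optimization spend much of their time on linear systems whose blocks couple neighboring time steps. PCG suits these systems on a GPU, because an iteration needs only banded products and inner products [1], [2]. The number of iterations depends on the preconditioner.

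Bu and Plancher [1] introduced the symmetric stair preconditioner, which is block tridiagonal and can be formed in parallel. They proved that it places the spectrum in $(0,1]$, and measured condition numbers up to 34% below those of the additive stair. Yang et al. [3] proved it optimal within a parametric family of splittings. Both papers take the Schur complement as given. However, one optimal control problem has many Schur complements, because a telescoping term can be added to its cost without moving the solution. This raises two questions. Which limits on the stair belong to the control problem itself, and can the stair reach them?

We show that the limit is the rate at which the optimal closed loop decays. Our results concern equality-constrained subproblems with positive definite stage costs, solved in exact arithmetic from a zero initial multiplier.

1. For a single problem with invertible closed-loop matrices, shifts produce every positive definite block tridiagonal matrix with invertible off-diagonal blocks, up to block diagonal congruence. We list all the resulting stair spectra (Theorem 3.2).
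2. For every problem and every tolerance $\varepsilon\le1/10$, some shift makes stair PCG optimal among local solvers up to an absolute constant. Errors are worst case over right-hand sides, and setup is not counted (Theorem 4.5).
3. For a uniformly bounded family with decay rate $q$, under uniformly conditioned shifts, the infimal condition number at half-bandwidth $b$ is $\big((1+q^{b+1})/(1-q^{b+1})\big)^2$. For $b=1$ the stair approaches it, with shifts that can be computed locally (Theorems 4.6 and 4.7).
4. On long integrator chains with small derivative weights, the shifted stair beats every fixed-bandwidth preconditioner of the original system by an unbounded factor (Theorem 5.1).

## II. Background and Related Work

### A. The Quadratic Subproblem

Let $N\ge1$ and $x_k\in\mathbb R^n$. Write $z_k=(x_k,u_k)$ for $k<N$ and $z_N=x_N$. We study

$$
\min_z\ \tfrac12z^TGz-g^Tz\quad\text{s.t.}\quad x_0=c_0,\quad x_{k+1}=A_kx_k+B_ku_k+c_{k+1},\tag{1}
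$$

where $G=\operatorname{diag}(G_0,\dots,G_N)\succ0$. We call the matrices $(A_k,B_k,G_k)$ the *problem*, the vectors $(c,g)$ the *data*, and the indices $k$ *knots*.

Define $Jz=x$, $(Ez)_0=0$ and $(Ez)_{k+1}=A_kx_k+B_ku_k$. The constraints read $Cz=c$ with $C=J-E$, and the optimality condition is $Gz^*-g=C^T\lambda^*$. Eliminating $z$ gives

$$
S=CG^{-1}C^T,\qquad S\lambda^*=\gamma:=c-CG^{-1}g,\qquad z(\lambda)=G^{-1}(g+C^T\lambda).\tag{2}
$$

The matrix $S$ is positive definite and block tridiagonal, and $\|z(\lambda)-z^*\|_G=\|\lambda-\lambda^*\|_S$.

The Riccati recursion starts from $V_N=H_N=G_N$. For $k<N$ it defines $H_k$, and then $V_k$, $K_k$ and $\hat R_k$, by

$$
\begin{aligned}
H_k&=G_k+[A_k\ B_k]^TV_{k+1}[A_k\ B_k],\\
z_k^TH_kz_k&=x_k^TV_kx_k+(u_k-K_kx_k)^T\hat R_k(u_k-K_kx_k).
\end{aligned}\tag{3}
$$

Let $V$ and $H$ be the corresponding block diagonal matrices. The optimal closed-loop matrices are $F_k=A_k+B_kK_k$. Their *decay profile* is

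$$
\delta(d)=\max_k\big\|V_{k+d}^{1/2}F_{k+d-1}\cdots F_kV_k^{-1/2}\big\|,
$$

with $\delta(0)=1$ and $\delta(d)=0$ for $d>N$. Thus $\delta(d)^2$ is the largest fraction of the optimal cost-to-go that can remain after $d$ steps.

### B. Local Iterative Solvers

A *solver* is any map, linear or not, from the data to an approximation $\hat z$ of $z^*$. Its *error* is

$$
\sup\big\{\|\hat z-z^*\|_H:\ \|c\|_V\le1,\ \|g\|_{H^{-1}}\le1\big\}.
$$

These norms come from dynamic programming and do not depend on the units of states or controls.

A solver has *reach* $L$ if, whenever the data vanish at all knots after $i$, its output vanishes at all knots after $i+L$. Global inner products and arbitrary preprocessing of the problem are allowed. Parallel direct factorizations such as [4] couple distant knots and have no bounded reach.

By a *preconditioner* we mean the symmetric positive definite approximate inverse $M$ that PCG applies, written $\Phi^{-1}$ in [1]. It has half-bandwidth $b$ if its blocks $M_{ij}$ vanish for $|i-j|>b$. Starting from zero, the iterate $\lambda^{(t)}$ minimizes the $S$-norm error over the span of $(MS)^jM\gamma$, $j<t$. The output is $z^{(t)}=z(\lambda^{(t)})$. Put

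$$
\psi(s)=\Big(\frac{1+s}{1-s}\Big)^2,\qquad 0\le s<1.
$$

Let $\kappa$ denote the ratio of the largest to the smallest eigenvalue. The standard estimate [5] is

$$
\kappa(MS)\le\psi(s)\ \Longrightarrow\ \|z^{(t)}-z^*\|_G\le2s^t\|z^{(0)}-z^*\|_G.\tag{4}
$$

We also use Greenbaum's theorem [6]. For each $t$, the largest value of $\|\lambda^{(t)}-\lambda^*\|_S/\|\lambda^*\|_S$ over right-hand sides equals $\min_f\max_\mu|f(\mu)|$. Here $f$ ranges over polynomials of degree at most $t$ with $f(0)=1$, and $\mu$ over the eigenvalues of $MS$.

### C. Stair Preconditioners

Let $D$ be the block diagonal part of $S$ and let $W=I-D^{-1}S$. The symmetric stair of [1] can be written as

$$
M_{\rm st}=D^{-1}(2D-S)D^{-1},\qquad M_{\rm st}S=I-W^2.\tag{5}
$$

Polynomial extensions are studied in [3], and related bounds in terms of the spectral radius of $W$ appear in [7]. With $\Theta=\operatorname{diag}((-1)^kI)$ we have $\Theta S\Theta=2D-S$ and $\Theta W\Theta=-W$. The next lemma is classical. It combines the sign argument of [8], [9] with Chebyshev preconditioning [10].

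**Lemma 2.1.** *Let $0<r<1$, and suppose $\Delta\preceq S\preceq\psi(r)\Delta$ for a block diagonal $\Delta\succ0$. Then $\kappa(M_{\rm st}S)\le\psi(r^2)$. For each $b\ge0$, some preconditioner of half-bandwidth $b$ has $\kappa(MS)\le\psi(r^{b+1})$.*

*Proof.* Conjugating by $\Theta$ shows that $2D-S$ obeys the same two bounds as $S$. So each eigenvalue $\mu$ of $W$ satisfies $1\pm\mu\le\psi(r)(1\mp\mu)$, that is, $|\mu|\le\nu:=2r/(1+r^2)$. Since $1-\nu^2=1/\psi(r^2)$, the first claim follows from (5).

For the second, let $T_j$ be the Chebyshev polynomial and define $M$ by
$$MS=I-T_{b+1}(W/\nu)/T_{b+1}(1/\nu).$$
Then $M$ is a polynomial of degree $b$ in $W$, times $D^{-1}$. The eigenvalues of $MS$ lie within $2r^{b+1}/(1+r^{2b+2})$ of $1$. ∎

### D. Cost Shifts and Decay of Sensitivity

Telescoping changes of the cost go back to Willems' work on dissipation inequalities [11]. Verschueren et al. [12] use them to convexify indefinite subproblems, and Zanon et al. [13] use them to obtain well-conditioned stage costs. Na and Anitescu [14] include linear terms, in the form used below, and apply the shift to prove exponential decay of sensitivity. McInerney et al. [15] use the Riccati feedback to precondition a different matrix, the condensed Hessian.

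Demko, Moss and Smith [16] showed that a well-conditioned banded matrix has a rapidly decaying inverse; see [17] for recent extensions. Such decay underlies solvers that use overlapping time windows [18]. Our lower bounds use the support argument of [16], which is also familiar from first-order complexity theory [19].

The main new step runs in the opposite direction. We turn closed-loop decay into good conditioning of a block tridiagonal system, with no loss in the exponent. We are not aware of earlier work that optimizes the preconditioned Schur complement over cost shifts.

## III. Schur Complements of Shifted Costs

A *shift* is a symmetric matrix $P=\operatorname{diag}(P_0,\dots,P_N)$ with $n\times n$ blocks. It replaces $G$ and $g$ by

$$
G^P=G+E^TPE-J^TPJ,\qquad g^P=g-E^TPc.\tag{6}
$$

On the feasible set $Jz=Ez+c$, so the objective changes by the constant $-\frac12c^TPc$ and $z^*$ is unchanged. The matrix $G^P$ is again block diagonal by knots.

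We call $P$ *admissible* if $G^P\succ0$, and then write
$$S^P=C(G^P)^{-1}C^T,\qquad \Gamma(P)=\kappa(H^{-1}G^P).$$
To run PCG on a shift is to apply (2) with $G^P$ and $g^P$. The matrices $H$ and $V$, and hence the error, always refer to the original problem. A shift may create state-control cross terms. A knotwise substitution for $u_k$ removes them without changing $S^P$, so the formulas of [1] still apply.

### A. Normal Coordinates

Replace $x_k$ by $V_k^{1/2}x_k$ and $u_k$ by $\hat R_k^{1/2}(u_k-K_kx_k)$, and multiply the $k$th constraint by $V_k^{1/2}$. This maps shifts to shifts and changes $S^P$ by a block diagonal congruence. It preserves bandwidths, reach, errors, $\Gamma(P)$ and the spectrum of $M_{\rm st}S^P$.

In these *normal coordinates*, $H=I$ and $V=I$. Order the variables as $z=(x,u)$ and write $Ez=Fx+Bu$. Here $F$ and $B$ carry the transformed $F_k$ and $B_k$ on their first block subdiagonals. The matrix $F$ is nilpotent, and (3) gives

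$$
G=I-E^TE,\qquad FF^T+BB^T\prec I,\qquad\delta(d)=\|F^d\|.\tag{7}
$$

All proofs in Sections III and IV use these coordinates.

### B. Parametrizing the Shifts

Describing solutions of a Riccati inequality by a Lyapunov inequality is a standard device (compare [11]). We need the form that the Schur complement takes under it.

**Theorem 3.1.** *In normal coordinates, admissible shifts correspond bijectively to block diagonal matrices $\Omega\succ0$ through*

$$
X=FXF^T+BB^T+\Omega,\qquad P=I-X^{-1}.\tag{8}
$$

*Under this correspondence,*

$$
S^P=X(I-F)^T\Omega^{-1}(I-F)X.\tag{9}
$$

*Proof.* Put $Y=I-P$ and $\hat Y=\operatorname{diag}(Y,I)$. By (6) and (7),

$$
G^P=\hat Y-E^TYE.\tag{10}
$$

The state block of $G^P$ is $Y-F^TYF$, and

$$
Y=\sum_{j\ge0}(F^j)^T(Y-F^TYF)F^j.\tag{11}
$$

Hence admissibility forces $Y\succ0$.

For $Y\succ0$, put $X=Y^{-1}$, $\hat X=\hat Y^{-1}$ and $\Omega=X-E\hat XE^T$, which is (8). The conditions $G^P\succ0$ and $\Omega\succ0$ are both equivalent to $\|Y^{1/2}E\hat X^{1/2}\|<1$. Conversely, each block diagonal $\Omega\succ0$ determines the block diagonal matrix
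$$X=\sum_{j\ge0}F^j(BB^T+\Omega)(F^j)^T\succ0.$$
This proves the bijection.

The Woodbury identity gives $(G^P)^{-1}=\hat X+\hat XE^T\Omega^{-1}E\hat X$. With $Z=(I-F)X$, direct multiplication gives

$$
C\hat XC^T=Z+Z^T-\Omega,\qquad C\hat XE^T=\Omega-Z^T.
$$

Therefore
$$S^P=Z+Z^T-\Omega+(\Omega-Z^T)\Omega^{-1}(\Omega-Z)=Z^T\Omega^{-1}Z.\qquad∎$$

### C. Attainable Stair Spectra

In [1], $G_k=\operatorname{diag}(Q_k,R_k)$ and $A_k$ is invertible. Then $F_k=(I+B_kR_k^{-1}B_k^TV_{k+1})^{-1}A_k$ is invertible too, so the next theorem covers that setting.

**Theorem 3.2.** *Fix a problem in which every $F_k$ is invertible.*

1. *Up to block diagonal congruence, the matrices $S^P$ are exactly the positive definite block tridiagonal matrices with invertible off-diagonal blocks.*
2. *The spectra of $M_{\rm st}S^P$ are exactly the following multisets. Choose $n\lceil N/2\rceil$ numbers in $(0,1)$, using no value more than $n$ times. List each chosen number twice. If $N$ is even, add $n$ ones.*

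*Proof.* 1) The subdiagonal blocks of (9) are $-X_{k+1}\Omega_{k+1}^{-1}F_kX_k$, which are invertible.

Conversely, let $\tilde S$ be a matrix of the stated kind. Block elimination from the last knot gives $\tilde S=(I-\tilde F)^T\tilde\Omega^{-1}(I-\tilde F)$. Here $\tilde\Omega\succ0$ is block diagonal, and $\tilde F$ is block subdiagonal with invertible blocks $\tilde F_k$.

Define a block diagonal $U$ by $U_0=I$ and $U_{k+1}=F_kU_k\tilde F_k^{-1}$, so that $FU=U\tilde F$. Taking $\Omega=U\tilde\Omega U^T$ in (9) gives $S^P=XU^{-T}\tilde SU^{-1}X$.

2) For any matrix in part 1, $W$ is diagonalizable, and its spectrum is symmetric and lies in $(-1,1)$. An eigenvector is determined by its first block, so multiplicities are at most $n$.

If $Wv=0$, the odd blocks of $v$ vanish and the even blocks are invertible images of $v_0$. The last equation is $v_{N-1}=0$. So the kernel has dimension $n$ for even $N$ and $0$ for odd $N$. By (5), the spectrum has the stated form.

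Conversely, sort the chosen numbers and deal them cyclically into $n$ lists. Each list has distinct entries. For one list, take the $N+1$ points $\pm\sqrt{1-\mu}$, with $\mu$ in the list, together with $0$ if $N$ is even.

The uniform measure on these points is symmetric. The recurrence matrix $W_i$ of its orthonormal polynomials is therefore symmetric tridiagonal with zero diagonal. It has positive off-diagonal entries, and its eigenvalues are the given points. Interleave the $n$ matrices $I-W_i$ to obtain $\tilde S$, and apply part 1. ∎

So once shifts are allowed, the interval $(0,1]$ of [1] cannot be narrowed for even one such problem. The condition number can also be brought arbitrarily close to $1$. Theorem 4.3 below shows the cost: on long horizons, beating the closed-loop rate makes $\Gamma(P)$ exponentially large.

## IV. The Optimally Shifted Stair

We first prove two lower bounds, then construct a shift, and finally compare the bounds.

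### A. Lower Bounds

**Lemma 4.1.** *On any admissible shift, $t$ PCG iterations with a preconditioner of half-bandwidth $b$ form a solver of reach $(b+1)t$.*

*Proof.* Suppose the data vanish after knot $i$. Then so does $g^P$, and $\gamma$ vanishes after $i+1$. Hence $(MS^P)^jM\gamma$ vanishes after $i+(b+1)(j+1)$, and $\lambda^{(t)}$ vanishes after $i+(b+1)t$. Block $k$ of $C^T\lambda$ involves only $\lambda_k$ and $\lambda_{k+1}$, so the same holds for $z^{(t)}$. ∎

**Theorem 4.2.** *Every solver of reach $L$ has error at least $\ell\,\delta(L+2\ell-1)$, for every integer $\ell\ge1$.*

*Proof.* Let $d=L+2\ell-1$, and assume $\delta(d)>0$. Choose a unit vector $\xi$, supported at one knot $k$, with $\|F^d\xi\|=\delta(d)$. Take the data

$$
c=\ell^{-1/2}\sum_{j<\ell}F^j\xi,\qquad g=J^Tc.
$$

The terms of $c$ lie at different knots, so $\|c\|=\|g\|\le1$.

The solution is $x^*=(I-F)^{-1}c$, $u^*=0$. Indeed, this point is feasible, and (7) gives
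$$Gz^*-g=J^T(x^*-c)-E^TFx^*=C^TFx^*.$$
For $j\ge\ell-1$, the part of $x^*$ at knot $k+j$ is $\ell^{1/2}F^j\xi$.

The data vanish after knot $k+\ell-1$. So the output vanishes at the $\ell$ knots $k+j$ with $L+\ell\le j\le d$. Since $\|F\|\le1$, each of these knots contributes at least $\ell\,\delta(d)^2$ to the squared error. ∎

**Theorem 4.3.** *Let $P$ be admissible, and let $M$ have half-bandwidth $b$ with $\kappa(MS^P)\le\psi(s)$. Put $\sigma=\sum_{j\ge0}\delta(j)^2$. Then for all $t\ge1$,*

$$
\delta\big((b+1)t+1\big)\le2\sigma\,\Gamma(P)\,s^t.
$$

*Proof.* Let $\alpha_1$ and $\alpha_2$ be the smallest and largest eigenvalues of $G^P$. By (11), $\|Y\|\le\alpha_2\sigma$.

Let $d=(b+1)t+1$, and choose $\xi$ at knot $k$ as in the previous proof. Take $c=\xi$ and $g=J^TY\xi+E^TP\xi$. These data vanish after knot $k$, and $g^P=J^TY\xi$. The solution is again $x^*=(I-F)^{-1}\xi$, $u^*=0$, because (10) gives $G^Pz^*-g^P=C^TYFx^*$.

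The two terms of $x^*=\xi+Fx^*$ have disjoint supports. Hence $(g^P)^Tz^*=\|z^*\|^2_{G^P}=\xi^TY\xi$, and

$$
\|z^{(0)}-z^*\|_{G^P}^2=(g^P)^T(G^P)^{-1}g^P-\xi^TY\xi\le\alpha_2^2\sigma^2/\alpha_1.
$$

By Lemma 4.1, $z^{(t)}$ vanishes at knot $k+d$. So $\|z^{(t)}-z^*\|_{G^P}\ge\sqrt{\alpha_1}\,\delta(d)$. Now apply (4). ∎

### B. Construction of the Shift

By (9), it suffices to choose $\Omega$ so that the closed loop contracts in the associated norm. We use a finite version of Rota's weighted sum [20].

**Theorem 4.4.** *Let $d\ge1$ and $0<r<1$ satisfy $\delta(d)\le r^d$. In normal coordinates, let $P$ be the shift (8) given by*

$$
\Omega=\sum_{j=0}^{d-1}r^{-2j}F^j(F^j)^T.
$$

*Put $\omega=\sum_{j<d}r^{-2j}\delta(j)^2$ and $\bar\Gamma=4\omega/(1-r^2)^2$. Then:*

1. *$\Delta\preceq S^P\preceq\psi(r)\Delta$ for a block diagonal $\Delta\succ0$, and hence $\kappa(M_{\rm st}S^P)\le\psi(r^2)$.*
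2. *$\bar\Gamma^{-1}H\preceq G^P\preceq H$.*
3. *After $t$ iterations, stair PCG on this shift has error at most $6\bar\Gamma r^{2t}$.*

*Proof.* 1) We have $I\preceq\Omega\preceq\omega I$ and

$$
F\Omega F^T=r^2\big(\Omega-I+r^{-2d}F^d(F^d)^T\big)\preceq r^2\Omega.
$$

So $\hat F=\Omega^{-1/2}F\Omega^{1/2}$ has norm at most $r$. By (9),

$$
S^P=X\Omega^{-1/2}(I-\hat F)^T(I-\hat F)\Omega^{-1/2}X.
$$

The singular values of $I-\hat F$ lie in $[1-r,1+r]$. Take $\Delta=(1-r)^2X\Omega^{-1}X$ and apply Lemma 2.1.

2) Put $\eta=(1-r^2)/2$. Since $BB^T\preceq I-FF^T$, the series for $X$ gives

$$
I\preceq\Omega\preceq X\preceq I+\frac{\Omega}{1-r^2}\preceq\frac\Omega\eta\preceq\frac\omega\eta I.
$$

Thus $E\hat XE^T=X-\Omega\preceq(1-\eta)X$, which says $\|Y^{1/2}E\hat X^{1/2}\|^2\le1-\eta$. By (10),

$$
\bar\Gamma^{-1}I=\frac{\eta^2}\omega I\preceq\eta\hat Y\preceq G^P\preceq\hat Y\preceq I.
$$

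3) Let $\|c\|,\|g\|\le1$. Since $0\preceq P\preceq I$ and $\|E\|<1$, we have $\|g^P\|\le2$. Also $X\Omega^{-1}X\succeq X\succeq I$ and $1-r\ge\eta$, so $S^P\succeq\bar\Gamma^{-1}I$.

The matrix $(G^P)^{-1/2}C^T(S^P)^{-1}C(G^P)^{-1/2}$ is an orthogonal projection. Therefore

$$
\|z^{(0)}-z^*\|_{G^P}=\|\gamma\|_{(S^P)^{-1}}\le\|c\|_{(S^P)^{-1}}+\|g^P\|_{(G^P)^{-1}}\le3\bar\Gamma^{1/2}.
$$

Apply (4) with $s=r^2$. By part 2, passing from the $G^P$-norm to the $H$-norm costs one more factor $\bar\Gamma^{1/2}$. ∎

For reference, let $F$, $B$ and $\hat R$ instead collect the untransformed blocks. The same shift in the original coordinates is

$$
\begin{gathered}
\Omega=\sum_{j<d}r^{-2j}F^jV^{-1}(F^j)^T,\qquad
X=\sum_{j\ge0}F^j\big(B\hat R^{-1}B^T+\Omega\big)(F^j)^T,\\
P=V-X^{-1}.
\end{gathered}\tag{12}
$$

### C. Optimality for Each Problem

The constants in the next theorem do not depend on the horizon, the dimensions or the conditioning of the problem.

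**Theorem 4.5.** *Fix any problem and $0<\varepsilon\le1/10$. Suppose some solver of reach $L$ has error at most $\varepsilon$. Then there is an admissible shift, independent of the data, on which $4L+3$ iterations of stair PCG have error at most $\varepsilon$.*

*Proof.* Put $\ell=\lfloor L/4\rfloor+1$ and $d=L+2\ell-1$. Then $1\le d\le6\ell$ and $d\le3L/2+1$.

Let $a=\ln(\ell/\varepsilon)\ge\ln10$ and $r=e^{-a/d}$. Theorem 4.2 gives $\delta(d)\le\varepsilon/\ell=r^d$, so Theorem 4.4 applies. We have
$$\omega\le\frac{r^{2-2d}}{1-r^2},\qquad 1-r^2=2r\sinh(a/d)\ge\frac{2ra}{d}.$$
Hence $\bar\Gamma\le\frac12(d/a)^3r^{-2d-1}$.

For $t=4L+3$ we have $2t\ge5d+1$. The error is therefore at most

$$
3(d/a)^3r^{3d}\le\frac{648\,\varepsilon^3}{a^3}\le\frac{6.48}{(\ln10)^3}\,\varepsilon<\varepsilon.\qquad∎
$$

In particular, suppose that some shift and some block tridiagonal preconditioner reach error $\varepsilon$ in $t$ iterations. By Lemma 4.1, the shifted stair needs at most $8t+3$.

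### D. The Exact Limit for Families of Problems

Call a family $\mathcal F$ of problems, with arbitrary horizons, *regular* if there is a constant $\beta$ such that all of its problems satisfy, in the original coordinates,

$$
\|A_k\|,\|B_k\|\le\beta,\qquad\beta^{-1}I\preceq G_k\preceq\beta I,\qquad V_k\preceq\beta I.
$$

This is the meaning of "uniformly bounded" in the abstract and introduction. It implies $\beta^{-1}I\preceq H\preceq(\beta+2\beta^3)I$, so our norms are uniformly equivalent to Euclidean norms.

Let $\delta_{\mathcal F}(d)$ be the supremum of $\delta(d)$ over $\mathcal F$. By (7), this sequence is submultiplicative and $\delta_{\mathcal F}(1)^2\le1-(\beta^2+2\beta^4)^{-1}$. The *decay rate* of the family is

$$
q=\lim_{d\to\infty}\delta_{\mathcal F}(d)^{1/d}=\inf_{d\ge1}\delta_{\mathcal F}(d)^{1/d}<1.
$$

For example, take one stabilizable time-invariant problem, with a fixed terminal cost, at all horizons. Then $F_k$ converges to the infinite-horizon LQR closed loop $F_\infty$ as $N-k\to\infty$ [21], and $q$ is the spectral radius $\rho(F_\infty)$. Passing to the limit gives $q\ge\rho(F_\infty)$. For the reverse, take $r>\rho(F_\infty)$ and a norm with $\|F_\infty\|<r$. All but a bounded number of the $F_k$ then have norm below $r$.

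A *bounded shift rule* assigns an admissible shift to each problem of $\mathcal F$, with $\sup_{\mathcal F}\Gamma(P)<\infty$.

**Theorem 4.6.** *Let $\mathcal F$ be regular with decay rate $q$.*

1. *Fix $b\ge0$. Taking the infimum over bounded shift rules and all choices of preconditioners of half-bandwidth $b$,*
$$
\inf\ \sup_{\mathcal F}\ \kappa(MS^P)=\Big(\frac{1+q^{b+1}}{1-q^{b+1}}\Big)^2.
$$
*For $b=1$, the infimum is unchanged if $M$ must be the symmetric stair.*

2. *Let $q>0$. Let $t(\varepsilon)$ be the least number of PCG iterations that gives error at most $\varepsilon$ throughout $\mathcal F$, allowing all admissible shifts and all block tridiagonal preconditioners. Then*
$$
t(\varepsilon)=(1+o(1))\,\frac{\ln(1/\varepsilon)}{2\ln(1/q)}\qquad(\varepsilon\to0).
$$
*The same formula holds if $M$ must be the symmetric stair.*

*Proof.* Suppose a bounded rule achieves $\kappa(MS^P)\le\psi(s)$ throughout $\mathcal F$. The quantities $\sigma$ and $\Gamma(P)$ are bounded on $\mathcal F$. So Theorem 4.3 gives

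$$
q^{(b+1)t+1}\le\delta_{\mathcal F}\big((b+1)t+1\big)\le\mathrm{const}\cdot s^t
$$

for all $t$, and hence $s\ge q^{b+1}$.

For part 2, apply Lemma 4.1 and Theorem 4.2 with $\ell=1$. They show that the worst error after $t$ iterations is at least $q^{2t+1}$, for any shifts, bounded or not.

For the upper bounds, fix $r\in(q,1)$ and choose $d$ with $\delta_{\mathcal F}(d)\le r^d$. Apply Theorem 4.4 to every problem. Since $\omega\le dr^{-2d}$, this gives a bounded rule. With the stair it achieves $\kappa\le\psi(r^2)$ and error at most $\mathrm{const}\cdot r^{2t}$. With the second preconditioner of Lemma 2.1 it achieves $\kappa\le\psi(r^{b+1})$. Let $r$ decrease to $q$. ∎

Part 1 bears on the question of higher-order polynomials raised in [1]. After shifting, widening the preconditioner improves the optimal rate per iteration from $q^2$ to $q^{b+1}$. The optimal rate per knot of reach remains $q$.

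Evaluating (12) exactly requires a full Riccati sweep, which is as expensive as a direct solve. But a shift need not be accurate, because every admissible $P$ leaves $z^*$ unchanged. This permits a parallel construction.

**Theorem 4.7.** *Let $\mathcal F$ be regular and let $r\in(q,1)$. There are an integer $w$ and a bounded shift rule with $\kappa(M_{\rm st}S^P)\le\psi(r^2)$ throughout $\mathcal F$, in which each $P_k$ is computed only from the stages within distance $w$ of $k$.*

The window $w$ depends on $\mathcal F$ and $r$, but not on the horizon or the solver tolerance. The proof is in the Appendix.

## V. Results for Integrator Chains

We now compare shifting with preconditioning alone on a family that can be analyzed in closed form. Fix $n\ge2$ and $0<h<1$, and let $\mathcal N$ be the $n\times n$ matrix with ones on its superdiagonal. For all horizons $N$, take

$$
A_k=A=I+\mathcal N,\qquad B_k=B=h^ne_n,\qquad G=I.
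$$

This is the explicit Euler discretization of $y^{(n)}=u$ in the variables $h^jy^{(j)}$, $0\le j<n$. The stage cost is
$$y^2+u^2+\sum_{j=1}^{n-1}h^{2j}(y^{(j)})^2.$$
It penalizes position and effort, with small derivative weights that make $G$ invertible. The pair $(A,B)$ is controllable, so the family is regular for each $h$.

**Theorem 5.1.** *For this family:*

1. *As $h\to0$, $\ln(1/q)\sim h\sin\frac\pi{2n}$. Hence the infimal condition number of the shifted stair in Theorem 4.6 is asymptotic to $\big(h\sin\frac\pi{2n}\big)^{-2}$.*
2. *Without a shift, any preconditioners $M_N$ of half-bandwidth $b$ satisfy*
$$\liminf_{N\to\infty}\kappa(M_NS)\ge c_{n,b}\,h^{-2n}.$$
*Here $c_{n,b}>0$ does not depend on $h$, and one may take $c_{2,1}=2/3$.*
3. *Without a shift, for each $t\ge1$ and all sufficiently large $N$, the error of $t$ stair PCG iterations is at least $\big((1-h^n)/(1+h^n)\big)^t$.*

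*Proof.* 1) The entries of $(\zeta I-A)^{-1}B$ are $h^n(\zeta-1)^{-j}$ for $1\le j\le n$. By the LQR return difference identity [21], the eigenvalues of $F_\infty$ are the roots in $|\zeta|<1$ of

$$
s^n+h^{2n}(1+s+\dots+s^{n-1})=0,\qquad s=(\zeta-1)(\zeta^{-1}-1).
$$

As $h\to0$, the roots $s$ have the form $h^2(\phi+o(1))$ with $\phi^n=-1$. Writing $\zeta=e^{-\chi}$ gives $s=-4\sinh^2(\chi/2)$. Thus $\chi=h(\sqrt{-\phi}+o(1))$, where the square root has positive real part.

The smallest such real part is $\sin(\pi/2n)$, attained at $\phi=e^{\pm i\pi/n}$. Finally, $\psi(q^2)=\coth^2\ln(1/q)$.

2) Put $p=b+1$, $\xi=(I+A^p)^{-1}e_n$ and $a=\sum_{i<p}\|A^i\xi\|^2$. Define two vectors indexed by knots:

- $v$ has $v_0=\xi$ and $v_{jp}=e_n$ for even $j\ge2$;
- $v'$ has $v'_{jp}=e_n$ for odd $j$.

All other blocks are zero. The two supports are more than $b$ apart, so $v^TM_Nv'=0$. Then $v+v'$ and $v-v'$ have equal $M_N$-norms, and

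$$
\kappa(M_NS)\ge\frac{\|v+v'\|^2_{S^{-1}}}{\|v-v'\|^2_{S^{-1}}}.
$$

For the denominator, use $\|c\|_{S^{-1}}^2=\min\{\|z\|^2:Cz=c\}$. With $c=v-v'$ and zero controls, the states satisfy $x_{jp+i}=(-1)^jA^i\xi$ for $0\le i<p$. So the denominator is at most $a(N/p+1)$.

For the numerator, let $\lambda_k=e_n$ at every knot. Since $A^Te_n=e_n$, we have $\lambda^TS\lambda=\|C^T\lambda\|^2=1+Nh^{2n}$. Also $\lambda^T(v+v')=\lfloor N/p\rfloor+1/2$. By Cauchy–Schwarz, the numerator is at least $\lfloor N/p\rfloor^2/(1+Nh^{2n})$.

Letting $N\to\infty$ gives the claim with $c_{n,b}=1/(ap)$. For $n=p=2$ we have $\xi=(-\frac12,\frac12)^T$ and $a=3/4$.

3) The interior block rows of $S$ have the symbol
$$S(\theta)=D_*-e^{-i\theta}A-e^{i\theta}A^T,\qquad D_*=I+AA^T+BB^T.$$
Let $\nu(\theta)$ be the smallest eigenvalue of $D_*^{-1}S(\theta)$. Testing with $e_n$ gives $\nu(0)\le h^{2n}/2$. Since $A+A^T\succ0$, we have $\nu(\pi)>1$. By continuity, $\nu$ takes every value in $[h^{2n}/2,1]$.

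For each such value, a plane wave solves $S\lambda=\nu D\lambda$ in all block rows but the first and last. So $D^{-1}S$ has an eigenvalue within $O(N^{-1/2})$ of $\nu$. By (5), the stair maps $\nu$ to $\nu(2-\nu)$. Every point of $[h^{2n},1]$ is therefore a limit of eigenvalues of $M_{\rm st}S$ as $N\to\infty$.

Choose eigenvalues $\mu_0,\dots,\mu_t$ tending to the Chebyshev extremal points of this interval, and let $l_i$ be their Lagrange polynomials. Any $f$ of degree at most $t$ with $f(0)=1$ satisfies

$$
\max_i|f(\mu_i)|\ge\Big(\sum_i|l_i(0)|\Big)^{-1}\longrightarrow\ T_t\Big(\frac{1+h^{2n}}{1-h^{2n}}\Big)^{-1}>\Big(\frac{1-h^n}{1+h^n}\Big)^t.
$$

For large $N$, Greenbaum's theorem gives $\lambda^*$ with $\|\lambda^*\|_S=1$ whose PCG error in the $S$-norm is at least the last quantity. Realize it with the data $c=0$ and $g=-C^T\lambda^*$. Since $H\succeq G=I$, we have $\|g\|_{H^{-1}}\le1$ and $\|z^{(t)}-z^*\|_H\ge\|\lambda^{(t)}-\lambda^*\|_S$. ∎

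For the double integrator, no block tridiagonal preconditioner of the original system beats $\frac23h^{-4}$ on long horizons. The shifted stair approaches $(2+o(1))h^{-2}$.

The gain also appears in iteration counts. For general $n$, take the worst case over horizons and let $\varepsilon\to0$. By part 3 and Theorem 4.6, shifting divides the number of stair iterations by at least
$$\frac{\ln(1/q)}{\operatorname{artanh}(h^n)}\sim h^{1-n}\sin\frac{\pi}{2n}\qquad(h\to0).$$

## VI. Conclusion and Future Work

The spectrum of the symmetric stair depends on how the cost is written, while the decay of the optimal closed loop does not. That decay bounds every solver of limited reach. After a suitable shift, the unchanged preconditioner of [1] meets the bound within an absolute constant on each problem, for tolerances up to $1/10$. On regular families with $q>0$ it meets the bound with the exact leading constant.

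Several questions remain. If $L$ is the least sufficient reach, the best shifted stair needs between $L/2$ and $4L+3$ iterations, and we do not know the optimal constant. We have not optimized the window in Theorem 4.7, and we report no timing experiments, so it is open when the cost of forming a shift is repaid in practice. Floating point effects and changing active sets are also outside our analysis.

## VII. Appendix

*Proof of Theorem 4.7.* We use the original coordinates. Choose $r'\in(q,r)$ and $d$ with $\delta_{\mathcal F}(d)\le(r')^d$. Let $P$ be the shift (12) for these values. We first approximate $P$ locally, and then show that the approximation suffices.

**Truncating the series.** Since $\delta_{\mathcal F}(1)<1$, the series for $X$ converges uniformly on $\mathcal F$. Every truncation is at least $V^{-1}\succeq\beta^{-1}I$. So $P_k$ is approximated, uniformly and to any accuracy, by an expression in the matrices $(A_i,B_i,G_i,V_i)$ with $i$ in a fixed window around $k$.

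This expression is built from sums, products and inverses of uniformly positive definite matrices. It is therefore uniformly Lipschitz in the $V_i$ on the set $\beta^{-1}I\preceq V_i\preceq\beta I$.

**Truncating the Riccati recursion.** Let $V_i^{(m)}$ be the cost-to-go matrix at knot $i$ when all stages after $i+m$ are dropped. Then $\beta^{-1}I\preceq V_i^{(m)}\preceq V_i$, and $V_i^{(m)}=V_i$ if $i+m\ge N$.

Otherwise, the minimizing trajectory of the truncated problem satisfies $\sum_{j=i}^{i+m}\|x_j\|^2\le\beta^2\|x_i\|^2$. Some $j$ in this range thus has $\|x_j\|^2\le\beta^2\|x_i\|^2/(m+1)$. Following this trajectory until $j$, and the optimal feedback afterwards, shows that

$$
V_i\preceq V_i^{(m)}+\frac{\beta^3}{m+1}I.
$$

Given $\tau>0$, first truncate the series, and then substitute $V_i^{(m)}$ for $V_i$ with $m$ large. This gives a shift $\tilde P$ with $\|\tilde P-P\|\le\tau$ throughout $\mathcal F$. Each of its blocks depends on a bounded window of stages.

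**Stability of the bound.** By (6), $\|G^{\tilde P}-G^P\|\le(1+2\beta^2)\tau$. By Theorem 4.4, $G^P$ is uniformly positive definite. For any $\theta\in(0,1)$, a small enough $\tau$ therefore gives

$$
(1-\theta)G^P\preceq G^{\tilde P}\preceq(1+\theta)G^P
$$

throughout $\mathcal F$. So $\tilde P$ is a bounded shift rule, and
$$(1+\theta)^{-1}S^P\preceq S^{\tilde P}\preceq(1-\theta)^{-1}S^P.$$
Choose $\theta$ with $\psi(r')(1+\theta)/(1-\theta)\le\psi(r)$. Part 1 of Theorem 4.4 and Lemma 2.1 then give $\kappa(M_{\rm st}S^{\tilde P})\le\psi(r^2)$. ∎

## References

[1] X. Bu and B. Plancher, "Symmetric stair preconditioning of linear systems for parallel trajectory optimization," arXiv:2309.06427, 2023.

[2] E. Adabag, M. Atal, W. Gerard, and B. Plancher, "MPCGPU: Real-time nonlinear model predictive control through preconditioned conjugate gradient on the GPU," in *Proc. IEEE ICRA*, 2024.

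[3] S. Yang, T. Ohtsuka, B. Plancher, and C. N. Jones, "Polynomial and parallelizable preconditioning for block tridiagonal positive definite matrices in optimal control," arXiv:2503.15269, 2025.

[4] R. Schwan, D. Kuhn, and C. N. Jones, "GPU-accelerated Cholesky factorization of block tridiagonal matrices," arXiv:2601.03754, 2026.

[5] Y. Saad, *Iterative Methods for Sparse Linear Systems*, 2nd ed. SIAM, 2003.

[6] A. Greenbaum, "Comparison of splittings used with the conjugate gradient algorithm," *Numer. Math.*, vol. 33, 1979.

[7] A. Zafar, M. Cantoni, and F. Farokhi, "Structured preconditioning of conjugate gradients for path-graph network optimal control problems," arXiv:2010.05616, 2020.

[8] G. E. Forsythe and E. G. Straus, "On best conditioned matrices," *Proc. Amer. Math. Soc.*, vol. 6, 1955.

[9] S. C. Eisenstat, J. W. Lewis, and M. H. Schultz, "Optimal block diagonal scaling of block 2-cyclic matrices," *Linear Algebra Appl.*, vol. 44, 1982.

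[10] O. G. Johnson, C. A. Micchelli, and G. Paul, "Polynomial preconditioners for conjugate gradient calculations," *SIAM J. Numer. Anal.*, vol. 20, 1983.

[11] J. C. Willems, "Least squares stationary optimal control and the algebraic Riccati equation," *IEEE Trans. Automat. Control*, vol. 16, 1971.

[12] R. Verschueren, M. Zanon, R. Quirynen, and M. Diehl, "A sparsity preserving convexification procedure for indefinite quadratic programs arising in direct optimal control," *SIAM J. Optim.*, vol. 27, 2017.

[13] M. Zanon, S. Gros, and M. Diehl, "A tracking MPC formulation that is locally equivalent to economic MPC," *J. Process Control*, vol. 45, 2016.

[14] S. Na and M. Anitescu, "Exponential decay in the sensitivity analysis of nonlinear dynamic programming," arXiv:1912.06734, 2019.

[15] I. McInerney, E. C. Kerrigan, and G. A. Constantinides, "Horizon-independent preconditioner design for linear predictive control," arXiv:2010.08572, 2020.

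[16] S. Demko, W. F. Moss, and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, vol. 43, 1984.

[17] S. Shin, W. G. Y. Tan, and M. Anitescu, "Improved approximation bounds for Moore-Penrose inverses of banded matrices with applications to continuous-time linear quadratic control," arXiv:2411.04400, 2024.

[18] S. Shin, T. Faulwasser, M. Zanon, and V. M. Zavala, "A parallel decomposition scheme for solving long-horizon optimal control problems," arXiv:1903.01055, 2019.

[19] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[20] G.-C. Rota, "On models for linear operators," *Comm. Pure Appl. Math.*, vol. 13, 1960.

[21] H. Kwakernaak and R. Sivan, *Linear Optimal Control Systems*. Wiley, 1972.
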